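# The Okrasa and Rzążewski Conjecture for Cores on at Most 20 Vertices and for Vertex-Transitive Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okrasa and Rzążewski conjectured that a connected core on at least three vertices is projective exactly when it is indecomposable. Baril, Couceiro and Lagerkvist verified this up to 7 vertices, partly by computer. We prove, without computer search, that every connected core with between 3 and 20 vertices is projective. We also prove the conjecture for two infinite classes: vertex-transitive cores, and cores with an edge whose common non-neighbours induce a bipartite graph. The proofs combine exponential graphs with the Lefschetz fixed point theorem.

## 1. Introduction

This paper concerns the algebraic invariants behind the fine-grained complexity of graph homomorphism problems. Each finite simple graph $H$ defines the following problem.

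**$H$-Coloring.** Given a graph $G$, is there a homomorphism $G\to H$?

Hell and Nešetřil [7] proved that it is NP-complete for non-bipartite $H$ and polynomial otherwise. One may assume that $H$ is a *core*, meaning that all its endomorphisms are bijective. Finer bounds depend on the *polymorphisms* of $H$, the homomorphisms $f\colon H^k\to H$. The graph is *projective* if the only polymorphisms that are *idempotent*, i.e. satisfy $f(x,\dots,x)=x$, are the projections.

For a projective core on $k\ge3$ vertices, Okrasa and Rzążewski [14] showed that the Strong Exponential Time Hypothesis (SETH) excludes running time $O^*((k-\varepsilon)^t)$ on inputs of treewidth $t$. A *decomposable* graph, that is, a direct product of two graphs with at least two vertices each, is never projective. Specialising a problem of Larose and Tardif [10], they proposed the converse.

**Conjecture 1** ([14]). *A connected core on at least 3 vertices is projective if and only if it is indecomposable.*

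Projectivity is known for almost all graphs [11]. It is also known for several families of connected non-bipartite cores, including those without 4-cycles and the indecomposable ones with a primitive automorphism group (see [8] and [14, Section 5]). The closest work to ours is by Baril, Couceiro and Lagerkvist [2]. They listed the cores on at most 7 vertices and confirmed the conjecture for each, using a computer search for six of them. Our main result raises 7 to 20.

**Theorem 2.** *Every connected core with at least 3 and at most 20 vertices is projective. In particular, Conjecture 1 holds for all graphs on at most 20 vertices.*

The method also applies to graphs of unbounded order.

**Theorem 3.** *Conjecture 1 holds for a connected core $H$ on at least 3 vertices in each of the following cases:*

1. *$H$ is vertex-transitive;*
2. *for some $k\in\{2,3\}$, an edge $ab$ of $H$ lies in a $k$-clique, and the vertices adjacent to neither $a$ nor $b$ induce a $k$-colourable graph.*

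We show that an indecomposable non-projective core $H$ gives rise to a smaller graph $A$. Under the hypotheses above, fixed point arguments then produce homomorphisms $H\to A\to H$, which a core cannot have.

Several tools come from earlier work. Meyer and Opršal [12], building on Larose and Zádori [9], let polymorphisms act on the complex $\mathrm{Hom}(K_2,H)$ and used the Lefschetz theorem to find a loop. Lemma 8 adapts this idea. Lemma 6 is the graph form of a standard property of ramified posets that goes back to Stong (see [12, Lemmas 2.2 and 3.5]). From [2], our proofs of Theorems 2 and 3 use only the list of small cores, which is proved there by hand.

Section 2 collects the preliminaries, and Section 3 develops the fixed point arguments. Section 4 constructs the graph $A$, and Section 5 proves the two theorems. Section 6 gives consequences and questions. One case analysis is deferred to Appendix A.

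## 2. Preliminaries

### 2.1. Graphs and cores

Graphs are finite and undirected. Auxiliary graphs may have loops. We write $x\sim y$ for adjacency, $N(x)$ for the neighbourhood, and $|G|$ for the number of vertices. For an edge $ab$ of $G$, put
$$F_G(ab)=G-(N(a)\cup N(b)).$$

A graph is *aperiodic* if it is connected and non-bipartite, where a loop counts as an odd cycle. Products of aperiodic graphs are aperiodic. A graph is *ramified* if $N(u)\subseteq N(v)$ implies $u=v$. A connected core on at least 3 vertices is loopless, aperiodic and ramified.

**Theorem 4** ([10]; see [14, Theorem 12]). *A connected graph on at least 3 vertices is projective if all its binary idempotent polymorphisms are projections.*

Let $C_5+p$ denote the join of $C_5$ and $K_p$. Define $G_1,\dots,G_6$ by taking a 5-cycle $abcde$, two vertices $u,v$, the edges $ua,ub,va,ve$, and the following further edges.

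| $G_1$ | $G_2$ | $G_3$ | $G_4$ | $G_5$ | $G_6$ |
|---|---|---|---|---|---|
| $uc,vd$ | $uc,vd,vc$ | $uc,vd,vc,ud$ | $uc,vd,uv$ | $ud,ue,vc$ | $ud,ue,vc,vd$ |

**Theorem 5** ([2, Section 5]). *The loopless cores on at most 7 vertices are $K_1,\dots,K_7$, $C_5$, $C_5+1$, $C_5+2$, $C_7$, $\overline{C_7}$ and $G_1,\dots,G_6$.*

### 2.2. Exponential graphs

A *map* between graphs is any function between their vertex sets. Its *rank* is the size of its image. A self-map $\varphi$ is a *projector* if $\varphi\varphi=\varphi$. For every self-map $\varphi$ of $G$, the power $\varphi^{|G|!}$ is a projector.

The vertices of the exponential graph $K^G$ are the maps from $G$ to $K$. Two maps satisfy $\varphi\sim\psi$ if $\varphi(x)\sim\psi(y)$ whenever $x\sim y$. Thus the loops are the homomorphisms, and composition respects adjacency. A *family* is a homomorphism $J\to K^G$, written $j\mapsto\varphi_j$. Equivalently, it is a homomorphism $J\times G\to K$.

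Let $G$ and $K$ be aperiodic. A map is *admissible* if its component in $K^G$ is aperiodic. We write $\varphi\simeq\psi$ for admissible maps in the same component.

The members of a family indexed by an aperiodic graph are admissible and lie in one component. In particular, homomorphisms and constant maps are admissible. Since products of aperiodic graphs are aperiodic, composition and the pairing $x\mapsto(\varphi(x),\psi(x))$ preserve admissibility and $\simeq$.

**Lemma 6.** *Let $G$ be aperiodic and ramified. An admissible permutation of $G$ is an automorphism, and it is the only vertex of its component in $G^G$.*

*Proof.* If $\psi\sim\mathrm{id}$, then $N(x)\subseteq N(\psi(x))$ for all $x$, so $\psi=\mathrm{id}$.

Let $\varphi$ be admissible with $\varphi^m=\mathrm{id}$. If $\psi\sim\varphi$, then $\psi^m\sim\mathrm{id}$, so $\psi^m=\mathrm{id}$. This identity therefore holds throughout the component. If $\varphi_1\sim\psi\sim\varphi_2$ in the component, then $\varphi_1\varphi_2^{m-1}\sim\psi^m=\mathrm{id}$, so $\varphi_1=\varphi_2$. Any two vertices of an aperiodic graph are joined by an even walk. Hence the component is a single looped vertex. ∎

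Consequently, an idempotent polymorphism $t$ of such a graph is the first projection as soon as one slice $t(\cdot,c_2,\dots,c_k)$ is a permutation.

**Lemma 7.** *Let $S$ be a component of $K^G$ that has an edge, and let $M$ be the set of vertices of $G$ on which the members of $S$ do not all agree. If $G[M]\to S$, then there is a homomorphism $h\colon G\to K$ with $h(x)\in\{\varphi(x):\varphi\in S\}$ for all $x$.*

*Proof.* Given $\sigma\colon G[M]\to S$, put $h(x)=\sigma_x(x)$ on $M$, and let $h(x)$ be the common value elsewhere. Edges inside $M$ are preserved since $\sigma$ is a homomorphism. For an edge $xy$ with $y\notin M$, write $h(x)=\varphi(x)$ with $\varphi\in S$, and choose $\psi\sim\varphi$. Then $h(x)\sim\psi(y)=h(y)$. ∎

### 2.3. A linear invariant

The next lemma contains all the topology we need.

**Lemma 8.** *One can assign a finite-dimensional vector space $L(G)$ to every aperiodic graph $G$, and a linear map $\varphi_*\colon L(G)\to L(K)$ to every admissible map $\varphi$ from $G$ to $K$, so that the following hold.*

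1. *We have $\mathrm{id}_*=\mathrm{id}$ and $(\psi\varphi)_*=\psi_*\varphi_*$. If $\varphi\simeq\psi$, then $\varphi_*=\psi_*$. Constant maps induce $0$.*
2. *Let $f$ be an admissible map from $K_1\times K_2$ to $K$, let $\varphi_i$ be admissible maps from $G$ to $K_i$, and let $c_i$ be any vertex of $K_i$. Here $K_1,K_2$ are arbitrary aperiodic graphs. Then $x\mapsto f(\varphi_1(x),\varphi_2(x))$ induces*
$$f(\cdot,c_2)_*\,\varphi_{1*}+f(c_1,\cdot)_*\,\varphi_{2*}.$$
3. *Let $\varphi\sim\psi$ be admissible self-maps of $G$ with $\varphi_*=0$. Then there are non-empty vertex sets $P,Q$, with every vertex of $P$ adjacent to every vertex of $Q$, such that $\varphi(Q)=P$ and $\psi(P)=Q$. In particular, $L(G)=0$ implies that $G$ has a loop.*

*Proof.* Let $X(G)=\mathrm{Hom}(K_2,G)$ be the set of pairs $(P,Q)$ of non-empty vertex sets with $P\times Q\subseteq E_G$, ordered by inclusion. We identify it with its order complex, and recall that pointwise comparable monotone maps are homotopic.

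In an aperiodic graph, any ordered edge can be turned into any other by changing one end at a time. In particular $X(G)$ is connected. Let $I$ be the positive-degree ideal of the cohomology ring $H^*(X(G);\mathbb Q)$, and let $L(G)$ be the dual of $I/I^2$.

An ordered edge $(\varphi,\psi)$ of $K^G$ induces the monotone map $(P,Q)\mapsto(\varphi(P),\psi(Q))$. The maps induced by $(\varphi,\psi)$ and $(\varphi,\psi')$ both lie below $(P,Q)\mapsto(\varphi(P),\psi(Q)\cup\psi'(Q))$, so they are homotopic. The same holds for a change of the first end. Thus all ordered edges of an aperiodic component induce homotopic maps. This defines $\varphi_*$ and gives (1).

For (2), the projections induce a map $X(K_1\times K_2)\to X(K_1)\times X(K_2)$, and taking products of sets gives a map back. One composite is the identity and the other lies above the identity, so these are homotopy equivalences. By the Künneth formula, the projections identify $L(K_1\times K_2)$ with $L(K_1)\oplus L(K_2)$. Now (2) follows from (1) and linearity.

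For (3), let $\Theta(P,Q)=(\varphi(Q),\psi(P))$. This is the swap of $P$ and $Q$ followed by the map induced by $(\varphi,\psi)$. Since $\varphi_*=0$, we have $\Theta^*(I)\subseteq I^2$. The ring endomorphism $\Theta^*$ is therefore nilpotent on $I$, and $\Theta$ has Lefschetz number $1$. By the Hopf trace formula, $\Theta$ maps some chain onto itself. Being monotone, it fixes the elements of that chain (cf. [1]). For the last assertion, take $\varphi=\psi=\mathrm{id}$, which gives $P=Q$. ∎

## 3. Null families and homomorphisms

In this section we study when a family $J\to G^G$ forces a homomorphism $J\to G$.

**Definition 9.** Let $G$ be aperiodic. A family $\varphi\colon J\to G^G$ is *null* if every $\varphi_j$ is admissible and induces $0$ on $L(G)$.

- A graph $J$ is a *good source* if $J\to G$ for every aperiodic $G$ that admits a null family $J\to G^G$.
- An aperiodic graph $G$ is a *good target* if $J\to G$ for every $J$ that admits a null family $J\to G^G$.

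A null family stays null when composed with a homomorphism $J'\to J$. By taking a power, we may assume that its members are projectors.

### 3.1. Vertex-transitive sources

**Lemma 10.** *Let $J$ and $G$ be aperiodic, with $J$ vertex-transitive, and let $\varphi\colon J\to G^G$ be a family. Then there are an aperiodic ramified graph $A$, families $e\colon J\to G^A$ and $r\colon J\to A^G$, and an integer $m\ge1$, such that for all $j$*
$$r_je_j=\mathrm{id}_A,\qquad e_jr_j\simeq\varphi_j^m,\qquad |A|\le\operatorname{rank}\varphi_j .$$

*Proof.* Let $w=\varphi_{j_1}\cdots\varphi_{j_s}$ have least rank among all products of members of the family. For each $j$, choose a list of $s$ automorphisms of $J$ sending $j$ to $j_1,\dots,j_s$ respectively. Concatenate these lists into $\gamma_1,\dots,\gamma_t$, and put
$$\psi_j=(\varphi_{\gamma_1(j)}\cdots\varphi_{\gamma_t(j)})^{|G|!}.$$
This is a family of projectors with $\psi_j\simeq\varphi_j^m$, where $m=t\,|G|!$. Each $\psi_j$ has $w$ as a factor, so it has least rank.

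Let $I_j$ be the image of $\psi_j$. By minimality of the rank, $\psi_k$ restricts to a bijection $\theta_{kj}\colon I_j\to I_k$, and $\theta_{jj}=\mathrm{id}$. Suppose that $j\sim j'$ and $k\sim k'$. Then $\theta_{kj}\times\theta_{k'j'}$ injects the adjacent pairs of $I_j\times I_{j'}$ into those of $I_k\times I_{k'}$. There is also an injection in the opposite direction, so
$$x\sim y\iff\theta_{kj}(x)\sim\theta_{k'j'}(y)\qquad(x\in I_j,\ y\in I_{j'}).\tag{1}$$

Call two elements of $I_j$ *twins* if they have the same neighbours in $I_{j'}$, where $j'\sim j$. By (1) with $k=j$, the choice of $j'$ does not matter. By (1) again, each $\theta_{kj}$ induces a bijection of twin classes.

Consider the permutation $\pi_{jkl}=\theta_{jl}\theta_{lk}\theta_{kj}$ of $I_j$. Suppose that it fixes every twin class, and let $(j',k',l')\sim(j,k,l)$ in $J^3$. For $x\in I_j$ and $y\in I_{j'}$,
$$x\sim y\iff\pi_{jkl}(x)\sim\pi_{j'k'l'}(y)\iff x\sim\pi_{j'k'l'}(y).$$
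So $\pi_{j'k'l'}$ also fixes every twin class. Since $J^3$ is connected and $\pi_{jjj}=\mathrm{id}$, this holds for all triples. The maps $\theta_{kj}$ therefore identify the sets of twin classes of all the $I_j$ consistently with one set $A$.

Declare two classes adjacent if their representatives in $I_j$ and $I_{j'}$ are adjacent, where $j\sim j'$. By (1), this does not depend on the ordered edge $(j,j')$, so it is a symmetric relation. Let $r_j(x)$ be the class of $\psi_j(x)$, and let $e_j(a)$ be a representative of $a$ in $I_j$. Then $e$ and $r$ are families, and $r_je_j=\mathrm{id}$.

Since $e_jr_j(x)$ is a twin of $\psi_j(x)$, we have $e_jr_j\sim\psi_{j'}$. Hence $e_jr_j\simeq\varphi_j^m$. The graph $A$ is aperiodic because $J\times G$ maps onto its vertices, and the bound on $|A|$ is clear.

Finally, suppose that $N(u)\subseteq N(v)$ for distinct $u,v\in A$. Let $s\colon A\to A-u$ be the retraction sending $u$ to $v$, and let $i$ be the inclusion. Then $is\sim\mathrm{id}$, so we may replace $(A,e_j,r_j)$ by $(A-u,e_ji,sr_j)$. Repeating this makes $A$ ramified. ∎

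**Corollary 11.** *Every aperiodic vertex-transitive graph is a good source.*

*Proof.* Apply Lemma 10 to a null family. The map $\mathrm{id}_A=r_j(e_jr_j)e_j$ induces $0$, so $L(A)=0$. Hence $A$ has a looped vertex $a$, and $j\mapsto e_j(a)$ is a homomorphism. ∎

### 3.2. Small sources

A fixed point for one edge takes care of the whole neighbourhood of that edge.

**Lemma 12.** *Let $ab$ be an edge of a loopless graph $J$ that lies in a $k$-clique, $k\ge2$. If $F_J(ab)$ is $k$-colourable, then $J$ is a good source.*

*Proof.* Let $\varphi\colon J\to G^G$ be a null family of projectors. Lemma 8(3) gives completely adjacent sets $P,Q$ with $\varphi_a(Q)=P$ and $\varphi_b(P)=Q$. Fix $p\in P$ and $q\in Q$, and write $p=\varphi_a(q_0)$ with $q_0\in Q$.

For $c\in N(a)$ we have $\varphi_c(p)\sim\varphi_a(q_0)=p$. Applying $\varphi_c$ and $\varphi_j$ to the two ends of this edge gives
$$\varphi_c(p)\sim\varphi_j(p)\qquad(c\in N(a),\ j\sim c).\tag{2}$$
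Symmetrically,
$$\varphi_d(q)\sim\varphi_j(q)\qquad(d\in N(b),\ j\sim d).\tag{3}$$

Let $a,b,w_3,\dots,w_k$ be the given clique. The vertices $\varphi_{w_i}(p)$ are pairwise adjacent by (2). They are also adjacent to $p$ and to $\varphi_b(q)=q$. Together with $p$ and $q$ they give a homomorphism from the $k$-clique to $G$. We may assume that $G$ is loopless, so its image is a $k$-clique $T$.

Put $t_j=p$ on $N(a)$ and $t_j=q$ on $N(b)\setminus N(a)$. On $F_J(ab)$, let $j\mapsto t_j$ be a proper colouring with values in $T$. We claim that $j\mapsto\varphi_j(t_j)$ is a homomorphism. Let $j\sim l$. If $t_j\ne t_l$, then $t_j\sim t_l$, and the edge is preserved. If $t_j=t_l$, then $j$ or $l$ lies in $N(a)\cup N(b)$, and (2) or (3) applies. ∎

**Lemma 13.** *Every loopless graph on at most 12 vertices is a good source.*

*Proof.* See Appendix A. ∎

### 3.3. Small targets

**Lemma 14.** *Every aperiodic graph on at most 7 vertices is a good target.*

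*Proof.* Let $\varphi\colon J\to G^G$ be null. We may assume that $G$ is loopless and that $J$ has no isolated vertices. Composing with the inclusion of the core of $G$ and a retraction onto it, we may assume that $G$ is a core. We may also assume that the $\varphi_j$ are projectors.

Let $\mathcal Z_j$ be the set of edges of $G$ of the form $\{t,\varphi_j(t)\}$. It is non-empty by Lemma 8(3), and $\varphi_j$ is constant on each of its members. If $t\sim z=\varphi_j(t)$ and $k\sim j$, then $\varphi_k(z)\sim\varphi_j(t)=z$. Hence
$$\text{if } j\sim k,\text{ every edge of }\mathcal Z_j\text{ shares a vertex with an edge of }\mathcal Z_k.\tag{4}$$

Say that two edges *touch* if an end of one is adjacent to an end of the other. It suffices to choose $Z_j\in\mathcal Z_j$ so that $Z_j$ and $Z_k$ touch whenever $j\sim k$. Indeed, sending $j$ to the value of $\varphi_j$ on $Z_j$ is then a homomorphism.

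An edge $Z$ with $|F_G(Z)|\le1$ touches every edge. By inspection, all edges have this property in the cliques and in $C_5$, $C_5+1$, $C_5+2$, $\overline{C_7}$, $G_5$ and $G_6$. For these graphs any choice works.

In $G_1,\dots,G_4$, all edges outside the disjoint triangles $bcu$ and $dev$ have this property. Choose such an edge whenever $\mathcal Z_j$ contains one. Otherwise choose an edge of $bcu$ if possible, and an edge of $dev$ if not. By (4), two adjacent vertices that both choose triangle edges choose them in the same triangle, so their edges touch.

By Theorem 5, only $G=C_7$ remains, with vertex set $\mathbb Z_7$. Here we define the homomorphism directly. The image $I_j$ of $\varphi_j$ is a proper subset of $\mathbb Z_7$, since $\mathcal Z_j\neq\emptyset$. For $j\sim k$, the pair $(\varphi_j,\varphi_k)$ is an endomorphism of the 14-cycle $C_7\times K_2$. Its image is an arc $x,x+1,\dots,x+\ell$ with $\ell\ge1$, whose alternate vertices make up $I_j$ and $I_k$. So $I_j$ has a unique element $h(j)$ with $h(j)-2\notin I_j$, and $\{h(j),h(k)\}=\{x,x+1\}$. Thus $h$ is a homomorphism. ∎

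## 4. Indecomposable non-projective cores

Throughout this section, $H$ is a connected core on at least 3 vertices.

**Definition 15.** A *defect* of $H$ is a family $\alpha\colon H\to H^H$ such that no $\alpha_y$ is a permutation and, for every $x$, the map $y\mapsto\alpha_y(x)$ induces $0$ on $L(H)$.

By Lemma 8(2), if $\alpha,\alpha'$ are defects and $\gamma$ is an automorphism of $H$, then $y\mapsto\alpha_y\gamma\alpha'_y$ is a defect.

**Lemma 16.** *If $H$ has no defect, then it is projective or decomposable.*

*Proof.* We first show that an idempotent polymorphism $t$ whose slices in the first variable induce the identity is the first projection. Put $g(x,y)=t(x,y,\dots,y)$. Idempotence and Lemma 8(2) give $g(\cdot,c)_*+g(c,\cdot)_*=1$, so $g(c,\cdot)_*=0$. Since $y\mapsto g(\cdot,y)$ is not a defect, some $g(\cdot,y)$ is a permutation. The claim follows from Lemma 6.

Suppose that $H$ is not projective. Theorem 4 gives a binary idempotent polymorphism $f$ that is not a projection. The maps $f(\cdot,c)_*$ and $f(c,\cdot)_*$ sum to the identity of $L(H)$. This space is non-zero since $H$ is loopless. After possibly exchanging the variables, $f(\cdot,c)_*$ is therefore not nilpotent.

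Define a new idempotent polymorphism by $xy=f(\cdot,y)^{|H|!}(x)$. Its slices in $x$ are projectors that induce a non-zero linear map $\pi$ with $\pi^2=\pi$. Its slices in $y$ induce $1-\pi$. It is not the second projection because $\pi\ne0$. It is not the first because, by Lemma 6, no $f(\cdot,y)$ is a permutation.

As functions of $x$, the terms $((xy)y')(zx)$ and $(xy)(z'(zx))$ induce $\pi^3+(1-\pi)^2=1$ and $\pi^2+(1-\pi)^3=1$. The first paragraph gives
$$((xy)y')(zx)=x=(xy)(z'(zx)).$$
Taking $y=x$ on the left gives $(xy')(zx)=x$. For $w=xz$, it follows that $wx=(xz)(xx)=x$ and $zw=(zz)(xz)=z$. Therefore
$$(xy)z=((wx)y)(zw)=xz,\qquad x(yz)=(wx)(y(zw))=xz .$$

Fix a vertex $c$. Let $H_1$ have the vertices $xc$, with $xc$ and $x'c$ joined whenever $x\sim x'$ in $H$. Define $H_2$ in the same way from the vertices $cx$. The homomorphism $x\mapsto(xc,cx)$ from $H$ to $H_1\times H_2$ has the inverse
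$$(xc,cy)\mapsto(xc)(cy)=xy,$$
which is also a homomorphism. Since $xy$ is not a projection, both factors have at least two vertices. ∎

**Theorem 17.** *Let $\alpha$ be a defect of $H$. There are a loopless aperiodic ramified graph $A$ with $|A|<|H|$, aperiodic components $S$ of $H^A$ and $R$ of $A^H$, and an integer $m\ge1$, such that:*

1. *$\rho\varepsilon=\mathrm{id}_A$ and $\varepsilon\rho\simeq\alpha_y^m$ for all $\varepsilon\in S$, $\rho\in R$ and $y\in H$;*
2. *there are null families $H\to S^S$, $H\to R^R$ and $A\to S^S$.*

*Proof.* Apply Lemma 10 to the restriction of $\alpha$ to an odd cycle of $H$. Write $e=e_j$ and $r=r_j$ for one vertex $j$ of the cycle, and let $S$ and $R$ be their components. We have $|A|<|H|$ since $\alpha_j$ is not a permutation. For $\varepsilon\in S$ and $\rho\in R$ we have $\rho\varepsilon\simeq re=\mathrm{id}$, so $\rho\varepsilon=\mathrm{id}$ by Lemma 6. Also $\varepsilon\rho\simeq er\simeq\alpha_y^m$. This proves (1).

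Replace $\alpha$ by the defect $y\mapsto\alpha_y^m$. It now takes its values in the component $C$ of $er$ in $H^H$. For $\varphi\in C$ and $\varepsilon\in S$ we have $\varphi\varepsilon\simeq ere=e$. So composition defines a family $C\to S^S$. Its member at $er$ is the constant map with value $e$, and $C$ is aperiodic, so the family is null. Composing with $\alpha$ gives a null family $H\to S^S$. In the same way, the maps $\rho\mapsto\rho\alpha_y$ form a null family $H\to R^R$.

Now define a family $\Phi\colon A\to S^S$ by
$$\Phi_a(\varepsilon)=\alpha_{\varepsilon(a)}\,\varepsilon .$$
Consider the admissible maps $\mu(y)=\alpha_ye$ from $H$ to $S$, and $\nu_a(\varepsilon)=\varepsilon(a)$ from $S$ to $H$. Apply Lemma 8(2) to $(y,\varepsilon)\mapsto\alpha_y\varepsilon$. Its slices in $\varepsilon$ induce $0$, so $\Phi_{a*}=\mu_*\nu_{a*}$.

The composite $\nu_a\mu$ is $y\mapsto\alpha_y(e(a))$, which induces $0$ because $\alpha$ is a defect. Hence $\Phi_{a*}^2=0$, and $a\mapsto\Phi_a^2$ is a null family. This proves (2).

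If $A$ had a loop, Corollary 11 applied to that looped vertex would give a loop in $S$. Then $A\to H$, and $H$ would have a loop. So $A$ is loopless. ∎

Since $H$ is a core and $|A|<|H|$,
$$A\to H\ \text{ and }\ H\to A\ \text{ cannot both hold.}\tag{5}$$

## 5. Verifying the conjecture

By Lemma 16, Conjecture 1 holds for every connected core on at least 3 vertices that has no defect. In each case below we assume that $H$ has a defect, take $A,S,R$ from Theorem 17, and contradict (5).

### 5.1. Cores with at most 20 vertices

*Proof of Theorem 2.* By Theorem 17(1), the sets $\{\varepsilon(a):\varepsilon\in S\}$, for $a\in A$, are pairwise disjoint. So the set $M$ of vertices on which the members of $S$ disagree has at most $|H|/2\le10$ elements. Restrict the null family $A\to S^S$ to $M$. Lemma 13 gives $A[M]\to S$. By Lemma 7 there is a homomorphism $h\colon A\to H$ with $\rho h=\mathrm{id}_A$ for all $\rho\in R$.

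It remains to show that $H\to A$. The members of $R$ all agree on $h(A)$, which has $|A|$ elements. If $|A|\ge8$, they disagree on at most 12 vertices. Then the null family $H\to R^R$ and Lemmas 13 and 7 give $H\to A$.

Suppose that $|A|\le7$. Composing $h$ with the null family $H\to R^R$ and applying Lemma 13 gives a homomorphism $\sigma\colon A\to R$. Define a family $\lambda\colon H\to A^A$ by $\lambda_x(a)=\sigma_a(x)$. For $x\in h(A)$ the map $\lambda_x$ is constant. Since $H$ is aperiodic, $\lambda$ is null, and Lemma 14 gives $H\to A$.

Thus $H$ has no defect, so it is projective or decomposable. Suppose that $H=H_1\times H_2$ with $|H_1|,|H_2|\ge2$. A homomorphism $g\colon H_1\to H_2$ would give the non-surjective endomorphism $(x,y)\mapsto(x,g(x))$. By symmetry, neither factor maps to the other, and in particular both are loopless.

Both factors are non-bipartite, so each has at least 3 vertices and hence at most 6. But by Theorem 5 the non-bipartite loopless cores on at most 6 vertices form a chain
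$$C_5\to K_3\to C_5+1\to K_4\to K_5\to K_6 .$$
So one factor does map to the other. This contradiction shows that $H$ is projective. ∎

### 5.2. Two infinite classes

*Proof of Theorem 3.* (1) Choose the defect $\alpha$ and the data of Theorem 17 with $|A|$ as small as possible. Fix $e\in S$ and $r\in R$. For an automorphism $\gamma$ of $H$, apply Theorem 17 to the defect $y\mapsto\alpha_y^m\gamma\alpha_y^m$. This gives $A'$, $m'$ and maps $e',r'$ with
$$\mathrm{id}_{A'}=r'(e'r')e'\simeq r'(er\gamma er)^{m'}e'.$$
By Lemma 6 the two sides are equal. Hence $|A|\le|A'|\le\operatorname{rank}(r\gamma e)$. So $r\gamma e$ is an admissible permutation of $A$, and thus an automorphism.

Given $a,a'\in A$, choose $\gamma$ with $\gamma(e(a))=e(a')$. Then $r\gamma e(a)=a'$, so $A$ is vertex-transitive. Corollary 11 now gives $A\to S$ and $H\to R$. By Lemma 7, this contradicts (5).

(2) By Lemma 12, $H$ is a good source. So there is a homomorphism $\sigma\colon H\to S$, and also $H\to R$. Lemma 7 gives a homomorphism $p\colon H\to A$ with $p\varepsilon=\mathrm{id}_A$ for all $\varepsilon\in S$.

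The edge $p(a)p(b)$ lies in a $k$-clique of $A$. Put $F=F_A(p(a)p(b))$. Since $p(\sigma_y(u))=u$, the map $(u,y)\mapsto\sigma_y(u)$ is a homomorphism $F\times H\to F_H(ab)$. Thus $F\times H$ is $k$-colourable, and so one of $F$ and $H$ is $k$-colourable. This last step is elementary for $k=2$, and is the theorem of El-Zahar and Sauer [6] for $k=3$.

If $H$ is $k$-colourable, then it is the $k$-clique, so $F_H(ab)$ and $F$ are empty. In either case $F$ is $k$-colourable, and $A$ is a good source by Lemma 12. Hence $A\to S$, and Lemma 7 gives $A\to H$, contradicting (5). ∎

## 6. Conclusion and Future Research

Theorem 2 has the following consequence, by [2, Section 4] and [14, Theorem 3].

**Corollary 18.** *Let $H$ be a connected core on $k$ vertices, $3\le k\le20$. Then disequality is primitively positively definable from $E_H$. Assuming SETH, for no $\varepsilon>0$ can $H$-Coloring be solved in time $O^*((k-\varepsilon)^t)$ on graphs of treewidth $t$.*

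The product of $K_3$ with the Grötzsch graph is a non-projective core [14]. So the least order of a connected non-projective core on at least 3 vertices lies between 21 and 33.

**Question 19.** Is this order equal to 33?

Our results do not decide Conjecture 1 for arbitrary graphs. The bound 20 arises as $12+7+1$ from Lemmas 13 and 14, and we do not know whether either lemma is sharp.

## Appendix A. Sources with at most 12 vertices

We prove Lemma 13. Let $J$ be a counterexample with the fewest vertices, and write $F(ab)$ for $F_J(ab)$. A graph is a good source if its core is, or if all its components are, and bipartite graphs are good sources. So $J$ is a connected non-bipartite core. In particular, it is ramified and has minimum degree at least 2. By Corollary 11 it is not a cycle. By Lemma 12,
$$\chi(F(ab))>k\quad\text{whenever }ab\text{ lies in a }k\text{-clique}.\tag{6}$$

### A.1. Graphs with a triangle

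Suppose that $J$ has clique number $\omega\ge3$. We use two facts.

- A $K_{k+1}$-free graph with $\chi>k$ has at least $k+3$ vertices. Indeed, on $k+2$ vertices its complement would contain neither a triangle nor two disjoint edges. The edges of the complement would then form a star, leaving a $K_{k+1}$.
- For $k\in\{3,4\}$, a $K_k$-free graph with $\chi>k$ has at least 11 vertices ([4] for $k=3$; [13] or [5] for $k=4$).

By (6) and the first fact, $|F(ab)|\ge\omega+3$ for every edge $ab$ of an $\omega$-clique. Thus $12\ge2\omega+3$, and $\omega\le4$.

Such an $F(ab)$ has at most 9 vertices. Take a vertex-critical subgraph of it with chromatic number $\omega+1$. This subgraph has minimum degree at least $\omega$, and it contains an $\omega$-clique by the second fact. The closed neighbourhoods of the clique vertices cannot all be the same set of size $\omega+1$, as that set would be a clique. So some edge $cd$ of the clique has $|N(c)\cup N(d)|\ge\omega+2$. Then $12\ge2\omega+5$, which gives $\omega=3$ and $|F(cd)|\le7$.

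Let $F'$ be a 4-vertex-critical subgraph of $F(cd)$. It has 6 or 7 vertices. By Brooks' theorem [3], it has a vertex $v$ of degree at least 4 in $F'$. Let $Y$ be the set of vertices other than $v$ that lie in a triangle of $F'$ with $v$. The set $Y$ is non-empty. Otherwise one colour would suffice for the neighbours of $v$, and two for $v$ and its at most two non-neighbours.

Suppose that $|N(v)\cup N(y)|\le5$ for all $y\in Y$. Then $|Y|\le4$, and all neighbours of $Y$ in $F'$ lie in $Y\cup\{v\}$. So $v$ is a cut vertex of $F'$, which is impossible in a critical graph.

Hence some edge $vy$ of a triangle has $|F(vy)|\le6$. By (6) and Theorem 5, $F(vy)$ is a wheel $W=C_5+1$. Each spoke $s$ of $W$ lies in a triangle, and $F(s)$ is disjoint from $W$. Since $|F(s)|\ge6$, we get $F(s)=J-W$. The spokes cover $W$, so no edge joins $W$ to $J-W$. This contradicts connectedness.

### A.2. Triangle-free graphs

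Now let $J$ be triangle-free. By (6), every $F(ab)$ contains an odd cycle, so
$$\deg a+\deg b\le7\quad\text{for every edge }ab.\tag{7}$$

**Step 1: $J$ contains a 5-cycle.** Otherwise $|F(ab)|\ge7$ and $\deg a+\deg b\le5$ for every edge. Since $J$ is not a cycle, some vertex $a$ has exactly three neighbours $b,c,d$, each of degree 2. Their other neighbours $b',c',d'$ are distinct because $J$ is ramified.

Put $Y=J-\{a,b,c,d\}$. The graphs $F(ab)=Y-b'$, $F(ac)=Y-c'$ and $F(ad)=Y-d'$ are all 7-cycles. Comparing them shows that $b',c',d'$ have the same neighbours in $Y$. But $c'$ and $d'$ are distinct vertices of the 7-cycle $Y-b'$, a contradiction.

**Step 2: for each 5-cycle $Z$ and each $z\in Z$, some odd cycle of $J-Z$ contains no neighbour of $z$.** The two vertices at distance 2 from $z$ along $Z$ are adjacent. By (7), one of them, say $w$, has degree at most 3. The edge $s$ of $Z$ opposite to $w$ contains $z$. The only vertex of $Z$ in $F(s)$ is $w$, and it has at most one neighbour there. So any odd cycle of $F(s)$ will do.

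If $J-Z$ had no 5-cycle, it would be a 7-cycle, and Step 2 would make $J$ disconnected. So $J$ has disjoint 5-cycles $Z=01234$ and $Z'=0'1'2'3'4'$. Let $U$ be the set of the remaining vertices, so that $|U|\le2$.

By Theorem 5, a triangle-free graph on at most 7 vertices retracts onto any 5-cycle it contains. Fix retractions $c\colon J-Z'\to Z$ and $c'\colon J-Z\to Z'$. The image of an odd cycle under either map uses all five edges. By Step 2, a vertex of $Z$ with a neighbour in $Z'$ is avoided by some odd cycle of $J-Z'$, and hence lies in $c(U)$. The symmetric statement holds for $Z'$.

**Step 3: no edge joins $Z$ and $Z'$.** Suppose that $0\sim0'$. Then $0\in c(U)$ and $0'\in c'(U)$.

Assume first that no edge joins $\{2,3\}$ to $\{2',3'\}$. The graph $F(00')$ has its vertices in $\{2,3,2',3'\}\cup U$ and contains a 5-cycle. This cycle meets both pairs, so it consists of paths of lengths 2 and 3 between the two vertices of $U$. By symmetry, the middle vertex of the shorter path is $2$. Then $c(U)\subseteq\{1,3\}$, a contradiction.

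We may therefore assume that $2\sim2'$. Then $c(U)=\{0,2\}$ and $c'(U)=\{0',2'\}$. Some odd cycle of $J-Z'$ avoids $0$, so the vertex of $U$ mapped to $0$ is adjacent to $1$ and $4$. Likewise, the vertex mapped to $2$ is adjacent to $1$ and $3$. The same holds for $Z'$. Thus both vertices of $U$, and their common neighbour $1$, have degree at least 4. This contradicts (7).

**Step 4: $J$ is not a core.** If $U$ is a clique, then $C_5$-colourings of $J-Z$ and $J-Z'$ can be made to agree on $U$. By Step 3 this gives $J\to C_5$, and $J$ is not a core.

So let $U=\{u,v\}$ with $u\not\sim v$. If $u$ and $v$ have no common neighbour, add the edge $uv$. If no path of length 3 joins them, identify them. Either operation keeps the graph triangle-free, and the same argument gives $J\to C_5$.

We may thus assume that $u$ and $v$ are joined by a path of length 3 and have a common neighbour, say $0$. Then $N(1)=\{0,2\}$ and $N(4)=\{0,3\}$. Since $J$ is ramified, neither $u$ nor $v$ is adjacent to $2$ or $3$. So $0$ is the only vertex of $Z$ with a neighbour outside $Z$.

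The path of length 3 therefore runs through $Z'$, and it forms a 5-cycle with $0$. Map $Z$ onto this 5-cycle, fixing $0$ and all vertices outside $Z$. This is a non-surjective endomorphism of the core $J$, a contradiction. The proof of Lemma 13 is complete. ∎
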